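# The Sensing Floor of Multimodal Edge Learning: A Rate–Distortion Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for sensing-aware federated learning contain a term caused by measurement noise, and current designs select the one sensing configuration that makes it smallest. These bounds describe particular algorithms. This paper determines the floor that binds every algorithm, for non-convex losses whose gradients are Lipschitz in the data. Each sample has $k$ features and is sensed once, by one modality, in a measurement basis chosen by the device. We show that the floor is the average, over rates from $0$ to $k$ nats, of the lower envelope of the distortion–rate curves of the available sensing noises. An over-the-air scheme with randomized measurement bases attains it. A converse covers all adaptive schemes whose sample count is subexponential in the effective rank of the noise. The bounds match up to universal constants for any single modality, and within a factor $O(\log k)$ for any finite set of modalities. Two modalities that never observe the same sample can outperform the better of the two by a factor polynomial in $k$.

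## I. Introduction

Edge devices learn from data that their own sensors produce. The modality, resolution and power of a sensor therefore limit the accuracy of federated learning (FL), even when computation and communication are plentiful.

Karbalayghareh, Love and Brinton [1] incorporate these decisions into over-the-air (OTA) FL. Their non-convex convergence bound has a floor proportional to the sensing noise power, and each device selects one modality per round accordingly. Their companion paper [2] gives each modality its own noise covariance. Both analyze stochastic gradient descent (SGD) on raw noisy samples, assuming that the noise leaves the gradient unbiased to first order.

Two questions remain open. Which part of the floor is imposed by the sensors, and which by the algorithm? Does a device gain anything from a second modality if it can use only one at a time?

We answer both without assuming unbiasedness. Let $\mathsf D_a(\rho)$ be the distortion–rate function of the noise of configuration $a$. The floor on the squared gradient norm is governed by

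$$\Gamma^2=\frac1k\int_0^k\min_a\mathsf D_a(\rho)\,d\rho. \tag{1}$$

The least total noise power is the value of the integrand at $\rho=0$. Different modalities can be best at different rates, so they can reinforce one another without paired measurements.

### A. Related Works

Joint sensing, computation and communication designs [1]–[5] optimize upper bounds for specific training algorithms. In [2], modalities are ranked by the alignment of their noise with the sensitivity of the loss. Its necessary condition for a target accuracy concerns what the convergence bound can certify, and does not constrain other algorithms.

In fixed dimension, Gaussian noise can be deconvolved at logarithmic rates [6]. In high dimension, recovery from Fourier measurements has exponential cost [7]. Learning from noisy inputs is studied in [8], and precision limits under missing attributes in [9]. Quantitative Cramér–Wold theorems [10] control Wasserstein distance by one-dimensional projections, with exponents that deteriorate with the dimension. A related approximation problem on the hypercube is treated in [11]. Raginsky [12] bounds learning error by the distortion–rate function of compressed data at the link rate. In (1), the curves describe the noise, and no data is compressed.

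Our proofs borrow several ideas:

- the duality between testing and linear estimation [13], [14];
- time reversal of diffusions [15] and martingale couplings [16];
- the forward–backward cancellation behind the Varopoulos–Carne bound [17];
- lattice flatness factors [18].

To our knowledge, the law (1) and the inequality in Theorem 1 are new.

### B. Contributions

- We prove a stability inequality with dimension-free constants for randomly oriented sensors (Theorem 1). It yields an OTA scheme whose floor is given by (1) (Theorem 2).
- We prove a converse against arbitrary adaptive choices of device, modality and orientation, with unlimited computation and communication (Theorem 3).
- We show that the noise-power floor of [1] has the optimal order for isotropic noise. For anisotropic noise, randomized orientation and modality mixing each give polynomial gains.

*Notation:* $|\cdot|$ is the Euclidean norm, $W_1,W_2$ are Wasserstein distances, and $h$ is differential entropy. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

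## II. System Model

### A. Preliminaries

Device $n\in[N]$ has an unknown clean data distribution $\mu_n$ on the ball $\mathbb B=\{s\in\mathbb R^k:|s|\le r\}$, where $k\ge2$. For a known loss $f$ and weights $\alpha_n\ge0$ summing to one, the objective is

$$F(\theta)=\sum_n\alpha_n\int f(\theta,s)\,d\mu_n(s),\qquad\theta\in\mathbb R^d.$$

### B. Local Data Sensing

Device $n$ has a finite menu $\mathcal M_n$ of configurations, each an affordable choice of modality, resolution and power. Configuration $a$ has noise levels $\infty\ge\sigma_{a,1}\ge\dots\ge\sigma_{a,k}\ge0$.

To acquire a sample, the device selects $a$ and an orthogonal matrix $U=[u_1,\dots,u_k]$, called the *orientation*. A fresh signal $s\sim\mu_n$ is drawn, and the device observes

$$x_i=u_i^\top s+\sigma_{a,i}z_i\qquad\text{for all }i\text{ with }\sigma_{a,i}<\infty, \tag{2}$$

where the $z_i$ are independent standard Gaussians. No signal is sensed twice. Equal noise levels give the model of [1], a fixed orientation gives that of [2], and infinite levels represent measurements that are not taken.

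The *effective spectrum* of $a$ is

$$\lambda_{a,i}=\min\{\sigma_{a,i}^2,\ r^2/k\}.$$

We exclude perfect sensors, for which this spectrum vanishes.

### C. Uplink OTA Aggregation

In each of $T$ rounds, device $n$ receives $\theta_t$, senses $b_n$ fresh samples, and computes a vector $\hat g_{n,t}\in\mathbb R^d$. The server receives $\sum_n\alpha_n\hat g_{n,t}+\epsilon_t$. As in [1], fading, channel estimation error and receiver noise are summarized by a bound $\mathbb E|\epsilon_t|^2\le\mathcal E^u$.

## III. Convergence Analysis and Converse

### A. Preliminaries and Assumptions

**A1.** The gradient $\nabla_\theta f(\theta,s)$ is $L$-Lipschitz in $\theta$.

**A2.** The loss takes values in an interval of length $\Delta F$.

**A3.** The gradient $\nabla_\theta f(\theta,s)$ is $K$-Lipschitz in $s\in\mathbb B$.

Let $\lambda$ be a nonincreasing spectrum with sum $\bar\lambda>0$. For $0<y\le\bar\lambda$, the *water level* $\vartheta\in(0,\lambda_1]$ solves $\sum_i\min\{\lambda_i,\vartheta\}=y$. The Gaussian rate–distortion function is

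$$\mathsf R_\lambda(y)=\tfrac12\sum_i\log_+(\lambda_i/\vartheta),$$

and it is zero for $y\ge\bar\lambda$. It equals the minimum of $\frac12\sum_{\lambda_i>0}\log(\lambda_i/y_i)$ over $0<y_i\le\lambda_i$ with $\sum y_i\le y$ [19]. Its inverse is $\mathsf D_\lambda$. We write $\mathsf R_a,\mathsf D_a$ for the spectrum of $a$.

For a menu, put $\mathsf R^*=\min_a\mathsf R_a$ and $\mathsf D^*=\min_a\mathsf D_a$. Define

$$\Gamma(\rho_0)^2=\frac1k\int_{\min\{\rho_0,k\}}^k\mathsf D^*(\rho)\,d\rho,\qquad
\Gamma^2=\Gamma(0)^2=\frac1k\int_0^\infty\min\{k,\mathsf R^*(y)\}\,dy. \tag{3}$$

We also count the pieces of the envelope. Let $y_j=2^{-j}\mathsf D^*(0)$. Let $\bar j$ be the largest integer with $2^{\bar j}\le k$ and $\mathsf R^*(y_{\bar j})\le k$. Halving every variance shows that $\bar j\ge1$. Let $B$ be the least number of consecutive runs partitioning $\{1,\dots,\bar j\}$ such that one configuration attains $\mathsf R^*(y_j)$ throughout each run.

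Thus $B\le\log_2k$, and $B=1$ for a single configuration. A subscript $n$ refers to the menu $\mathcal M_n$.

### B. Stability and Gradient Estimation

Let $\mathrm{TV}_a(\mu,\nu)$ be the total variation distance between the laws of $(U,x)$ under $s\sim\mu$ and $s\sim\nu$, with $U$ Haar distributed.

**Theorem 1.** *Every menu contains configurations $a_0,\dots,a_B$ such that, for all distributions $\mu,\nu$ on $\mathbb B$,*

$$W_1(\mu,\nu)\le C\sqrt B\,\Gamma+8r\sum_{i=0}^B\mathrm{TV}_{a_i}(\mu,\nu). \tag{4}$$

*Proof.* See Appendices A–C. ∎

The mechanism is as follows. Two signals that produce the same measurement differ by a randomly rotated vector. That vector can be described to squared accuracy $y$ with about $\mathsf R_a(y)$ nats. Comparing entropies in both directions then bounds the Fisher information of the signals at that scale. Small Fisher information means that smoothing barely moves their distributions. Each scale can use its own best modality.

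**Lemma 1.** *For every 1-Lipschitz $\varphi$ on $\mathbb B$, there are a constant $c_\varphi$ and continuous functions $\chi_0,\dots,\chi_B$, bounded by $4r$, such that*

$$\sup_{s\in\mathbb B}\Big|c_\varphi+\sum_{i=0}^B\mathbb E_{a_i}[\chi_i(U,x)\mid s]-\varphi(s)\Big|\le C\sqrt B\,\Gamma.$$

*Proof.* The functions $c_\varphi+\sum_i\mathbb E_{a_i}[\chi_i\mid s]$ form a convex set $\mathcal C\subset C(\mathbb B)$. By Hahn–Banach, the distance from $\varphi$ to $\mathcal C$ is the supremum of $\int\varphi\,d\eta-\sup_{g\in\mathcal C}\int g\,d\eta$ over signed measures of norm at most one.

Since $\mathcal C$ contains all constants, only $\eta=\beta(\mu-\nu)$ with $0\le\beta\le1/2$ matter. For these, the inner supremum is $8r\beta\sum_i\mathrm{TV}_{a_i}(\mu,\nu)$. Apply (4). ∎

**The scheme.** Fix a $1/2$-net $\mathcal V$ of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. In round $t$, device $n$ proceeds as follows.

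1. It senses $\lfloor b_n/(B_n+1)\rfloor$ samples with each $a_i$, using independent Haar orientations.
2. For each $v\in\mathcal V$, it applies Lemma 1 to $\varphi=v^\top\nabla f(\theta_t,\cdot)/K$. Replacing expectations by sample means and multiplying by $K$ gives an estimate $Y_v$.
3. It transmits a minimizer $\hat g_{n,t}$ of $\max_v|Y_v-v^\top g|$.

The server takes a gradient step of size $1/L$ using the received sum. By A1, the functions in Lemma 1 can be chosen piecewise constant in $\theta_t$, so the scheme is measurable. If hardware permits only one modality per round, step 1 can be spread over $B_n+1$ rounds.

### C. Main Results

**Theorem 2 (Achievability).** *Under A1–A3, if $b_n\ge B_n+1$ for all $n$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(\theta_t)|^2\le\frac{2L\Delta F}T+2\mathcal E^u+CK^2\Big[\sum_n\alpha_n\Big(\sqrt{B_n}\,\Gamma_n+B_nr\sqrt{d/b_n}\Big)\Big]^2.$$

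*Proof.* Condition on $\theta_t$, and let $g_n$ be the clean local gradient. Each $Y_v-v^\top g_n$ has mean at most $CK\sqrt{B_n}\Gamma_n$ in absolute value. By Hoeffding's lemma, its fluctuation is sub-Gaussian with variance proxy $CK^2B_n^2r^2/b_n$. Step 3 and the net property give $|\hat g_{n,t}-g_n|\le4\max_v|Y_v-v^\top g_n|$. Hence

$$\big(\mathbb E|\hat g_{n,t}-g_n|^2\big)^{1/2}\le CK\big(\sqrt{B_n}\Gamma_n+B_nr\sqrt{d/b_n}\big).$$

If the received gradient has total error $\zeta_t$, then A1 gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac{|\nabla F(\theta_t)|^2-|\zeta_t|^2}{2L}.$$

Sum over $t$, use A2, and bound $\zeta_t$ by Minkowski's inequality. ∎

**Theorem 3 (Converse).** *There is a universal $C_0$ with the following property. Fix the menus and weights, $M\ge\max\{2,N\}$, and $\Delta F\ge8K^2r^2/L$. There are a loss satisfying A1–A3 with $d=1$ and two choices of $(\mu_n)$ such that every procedure using at most $M$ samples has, under one of the two choices,*

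$$\mathbb E|\nabla F(\hat\theta)|^2\ge cK^2\Big[\sum_n\alpha_n\Gamma_n(C_0\log M)\Big]^2.$$

*The procedure may pool all measurements and select each device, configuration and orientation adaptively.*

*Proof.* See Appendix D. ∎

Call $k\Gamma^2/\mathsf D^*(0)$ the *effective rank* of a menu. It is of order $m$ for $m$ equal nonzero eigenvalues. Since $\Gamma(\rho_0)^2\ge\Gamma^2-\rho_0\mathsf D^*(0)/k$, the two theorems combine as follows.

**Corollary 1.** *Let $\bar\Gamma=\sum_n\alpha_n\Gamma_n$, $\Delta F\ge8K^2r^2/L$ and $\mathcal E^u\le K^2\bar\Gamma^2$. Suppose that*

$$T\ge\frac{L\Delta F}{K^2\bar\Gamma^2},\qquad b_n\ge\frac{2B_ndr^2}{\Gamma_n^2},$$

*and that every menu has effective rank at least $2C_0\log(T\sum_nb_n)$. Then the minimax expected squared gradient norm lies between $cK^2\bar\Gamma^2$ and $C(\max_nB_n)K^2\bar\Gamma^2$.*

**Remark 1.** If each spectrum takes at most two values, then $B\le C|\mathcal M|^2$. Indeed, on $(0,y_0)$ each $\mathsf R_a$ has at most two pieces of the form $\alpha-\beta\log(y-\gamma)$. Two such pieces either coincide or cross at most twice. For a fixed number of such configurations, Corollary 1 is therefore sharp up to constants independent of dimension, resolution and power.

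**Remark 2.** Theorems 1 and 2 use only that the $z_i$ are independent, with known laws and $\mathbb Ez_i^2\le1$. Within this class, and up to the factor in Corollary 1, Gaussian noise is the worst case. This supports the modeling choice in [1, Remark 2].

## IV. Implications for Sensing Design

### A. One Modality

For a single configuration,

$$\frac1{2ek}\sum_ii\lambda_i\le\Gamma^2\le\frac2k\sum_ii\lambda_i. \tag{5}$$

For the upper bound, the distortions $\lambda_i\min\{1,(i/\rho)^2\}$ require rate at most $\rho$. For the lower bound, at most $2\rho$ eigenvalues exceed $e$ times the water level at rate $\rho$, so $\mathsf D(\rho)\ge e^{-1}\sum_{i>2\rho}\lambda_i$. Integrating over $\rho$ gives (5).

Isotropic noise has $\Gamma^2\asymp\min\{r^2,k\sigma^2\}$. A floor of the order of the noise power, as in [1], is then unavoidable with fewer than $e^{ck}$ samples.

If the noise lies equally in $m$ directions, (5) is smaller than the noise power $\sum_i\lambda_i$ by a factor of order $m/k$. This gain requires control of the orientation. With an orientation fixed in advance, the worst-case floor is at least $cK^2\sum_{i>C_0\log M}\lambda_i$, as shown at the end of Appendix D.

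### B. Resolution and Power

Suppose a sensor takes $q\le k$ measurements. Give each the variance $c_s/(pq)$ used in [1], where $p$ is the power and $c_s$ is a hardware constant. Then (5) gives

$$\Gamma^2\asymp\min\Big\{r^2,\ r^2\Big(1-\frac qk\Big)^2+\frac{c_s}p\Big\}.$$

The unmeasured directions carry a fraction $1-q/k$ of the signal energy on average, but the floor contains the square of this fraction. In particular, for projections $\Pi$ onto a uniformly random subspace of codimension $m$, Theorem 1 reads

$$W_1(\mu,\nu)\le Cr\,\frac mk+16r\,\mathbb E\,\mathrm{TV}(\Pi\mu,\Pi\nu).$$

### C. Two Unpaired Modalities

Let $r=1$ and $\varepsilon=m/k\le1/2$. Modality 1 takes $k-m$ noiseless measurements. Modality 2 takes all $k$ measurements, each with variance $\varepsilon^2/k$. Then

$$\mathsf D_1(\rho)=\varepsilon e^{-2\rho/m},\qquad\mathsf D_2(\rho)=\varepsilon^2e^{-2\rho/k}.$$

| Menu | Least noise power $\mathsf D^*(0)$ | Order of $\Gamma^2$ |
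|---|---|---|
| Modality 1 | $\varepsilon$ | $\varepsilon^2$ |
| Modality 2 | $\varepsilon^2$ | $\varepsilon^2$ |
| Both, one per sample | $\varepsilon^2$ | $\varepsilon^3\log(1/\varepsilon)$ |

For $m\asymp\sqrt k$ and large $k$, Corollary 1 applies to all three menus with polynomially many samples. Alternating the modalities then beats every such scheme that commits to one of them, by a factor of order $\sqrt k/\log k$.

## V. Conclusion

The sensing floor of high-dimensional edge learning is determined by the lower envelope of the distortion–rate curves of the sensing noises. A device should use the configurations that form this envelope, and $1+\log_2k$ of them always suffice.

Three limitations remain. The scheme needs random orientations and is not computationally efficient. We do not know whether the factor $B$ is necessary. Finally, the bounds need not match when the sample count is exponential in the effective rank.

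## Appendix A: Auxiliary Lemmas

For a law $\mu$ on $\mathbb R^k$ with finite second moment, let $\mu P_t=\mu*\mathcal N(0,tI)$. Write $h_\mu(t)$ and $J_\mu(t)$ for its entropy and Fisher information. We use four standard facts.

- **(F1)** $h_\mu'=J_\mu/2$, the function $J_\mu$ is nonincreasing, and $J_\mu(t)\le k/t$ [19].
- **(F2)** $W_2(\mu P_t,\mu P_{t+s})\le\frac s2\sqrt{J_\mu(t)}$ [20, Ch. 8].
- **(F3)** $h_\mu(t)\ge h(\pi)-W_2^2(\mu,\pi)/t$. This follows by integrating the evolution variational inequality $\frac d{dt}W_2^2(\mu P_t,\pi)\le h_\mu(t)-h(\pi)$ [20, Ch. 11].
- **(F4)** $W_2^2(\pi,\mathcal N(0,tI))\le2t\,\mathrm{KL}(\pi\|\mathcal N(0,tI))$ [21].

**Lemma 2.** $W_2^2(\mu,\mu P_{2\tau})\le2\int_0^\tau tJ_\mu(t)\,dt$.

*Proof.* Let $X_t=S+Z_t$, where $S\sim\mu$ and $Z$ is an independent Brownian motion. Put $\mathcal F_t=\sigma(X_u:u\ge t)$. The score of $X_t$ is $\xi_t=-\mathbb E[Z_t\mid\mathcal F_t]/t$. For $s<t$, the Brownian bridge formula gives

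$$\mathbb E[\xi_s\mid\mathcal F_t]=\xi_t,\qquad\mathbb E[X_t-X_s\mid\mathcal F_t]=-(t-s)\xi_t.$$

Hence $\beta_t=X_\tau-X_t+\int_t^\tau\xi_u\,du$ is a continuous reverse martingale with covariation $(\tau-t)I$. The integral converges at zero by (F1). By Lévy's theorem, $\beta_0\sim\mathcal N(0,\tau I)$ is independent of $X_\tau$.

Thus $S-\int_0^\tau\xi_u\,du=X_\tau-\beta_0$ has law $\mu P_{2\tau}$. Since $\mathbb E\langle\xi_s,\xi_t\rangle=J_\mu(t)$ for $s\le t$, this coupling has the stated cost. ∎

A *triple* $(S,U,v)$ consists of a square-integrable $S\in\mathbb R^k$, a $k\times p$ matrix $U$ with orthonormal columns, and $v\in\mathbb R^p$, all random. It carries a side vector $\mathbf n$, either identically zero or a random unit vector, with $U^\top\mathbf n=0$. Let $\mathrm{Haar}_{\mathbf n}$ be the uniform law on $p$-frames in $\mathbf n^\perp$. The *dependence* of the triple is

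$$\mathrm{KL}\big(\mathrm{law}(S,\mathbf n,U,v)\,\big\|\,\mathrm{law}(S,\mathbf n)\otimes\mathrm{Haar}_{\mathbf n}\otimes\mathrm{law}(v)\big).$$

It equals $I(S,\mathbf n;v)+\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid S,\mathbf n,v)\|\mathrm{Haar}_{\mathbf n})$. Replacing the two marginals in the reference measure by other laws can only increase it.

**Lemma 3.** *Let a triple have dependence at most $H$, with $|v|^2\le kt_1$ almost surely. Let $\mu$ and $\pi$ be the laws of $S$ and $S+Uv$, and let $\tau>0$.*

*(a) We have*
$$W_2^2(\pi P_\tau,\mu P_\tau)\le Ct_1(H+1)+2t_1^2\big(J_\mu(\tau/2)+4H/\tau\big).$$

*(b) If also $|v|^2\ge8k\tau$ almost surely, there is a law $\tilde\pi$ with*
$$W_2^2(\tilde\pi,\pi P_\tau)\le2\tau,\qquad h(\tilde\pi)\ge h_\mu(4\tau)-C\big(H+\log(t_1/\tau)\big).$$

*Proof.* Put $k'=\dim\mathbf n^\perp$, $t=|v|^2/k'\le2t_1$ and $u=Uv/|v|$. When $v=0$, take $u$ to be the first column of $U$. Given $(S,\mathbf n,v)$, the law of $u$ has average divergence at most $H$ from the uniform law on the unit sphere of $\mathbf n^\perp$. Let $\mu_v=\mathrm{law}(S\mid v)$. Since $I(S;v)\le H$,

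$$h_\mu(s)-H\le\mathbb Eh_{\mu_v}(s)\le h_\mu(s)\qquad(s>0). \tag{6}$$

All auxiliary variables below are drawn independently.

(a) Put $\Delta=\sqrt t(\chi u+\zeta\mathbf n)$, where $\chi$ has the chi distribution with $k'$ degrees of freedom and $\zeta\sim\mathcal N(0,1)$. Then $\mathbb E|\Delta-Uv|^2\le6t_1$. Conditionally on $(S,\mathbf n,v)$, the law of $\Delta$ has average divergence at most $H$ from $\mathcal N(0,tI)$. By (F4),

$$W_2^2\big(\pi,\mathbb E[\mu_vP_t]\big)\le Ct_1(H+1).$$

By (F2), $W_2^2(\mathbb E[\mu_vP_{t+\tau}],\mu P_\tau)\le t_1^2\,\mathbb EJ_{\mu_v}(\tau)$. Finally, (F1) and (6) give

$$\tfrac\tau4\mathbb EJ_{\mu_v}(\tau)\le h_\mu(\tau)-h_\mu(\tau/2)+H\le\tfrac\tau4J_\mu(\tau/2)+H.$$

Convolution contracts $W_2$, so the triangle inequality proves (a).

(b) Now put $\Delta=(|v|+\sqrt\tau\zeta_1)u+\sqrt\tau\zeta_2\mathbf n$, with $\zeta_1,\zeta_2$ uniform on $[0,1]$. Then $|\Delta-Uv|^2\le2\tau$. The chi density is at least $c$ on $[\sqrt{k'},\sqrt{k'}+1]$, by Stirling's formula. The conditional law of $\Delta$ therefore has average divergence at most $\tilde H=H+C\log(t_1/\tau)$ from $\mathcal N(0,tI)$.

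With standard Gaussian vectors $Z,Z'$, define

$$\Delta_1=\frac{4\tau}t\Delta+\sqrt{4\tau(1-4\tau/t)}\,Z,\qquad\Delta_2=\Delta-\Delta_1,\qquad A=S+\Delta_1+\sqrt\tau Z'.$$

By data processing, the conditional law of $(\Delta_1,\Delta_2)$ has average divergence at most $\tilde H$ from $\mathcal N(0,4\tau I)\otimes\mathcal N(0,(t-4\tau)I)$. Consequently $I(A;\Delta_2\mid v)\le\tilde H$, and by (F4),

$$\mathbb EW_2^2\big(\mathrm{law}(S+\Delta_1\mid v),\mu_vP_{4\tau}\big)\le8\tau\tilde H.$$

Take $\tilde\pi=\mathrm{law}(A+\Delta_2)$. Then (F3) and (6) give

$$h(\tilde\pi)\ge h(A\mid\Delta_2,v)\ge h(A\mid v)-\tilde H\ge h_\mu(4\tau)-10\tilde H.\qquad∎$$

**Lemma 4.** *For $0<y\le\bar\lambda$, let $\vartheta$ be the water level and $p=\#\{i:\lambda_i\ge\vartheta\}$. Then:*

*(i) $p\vartheta\le y$, $\sum_{i>p}\lambda_i\le y$, and $p\le3\mathsf R_\lambda(y/2)$.*

*(ii) If $\lambda_1=\dots=\lambda_m$, then $\mathsf R_\lambda(y)\ge\frac m2\log(\bar\lambda/y)$.*

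*(iii) $\mathsf R_\lambda(y)\ge(\bar\lambda-y)/(2\lambda_1)$.*

*(iv) $\sum_i\log_+(i\lambda_i/y)\le2\mathsf R_\lambda(y)$, and this also holds for $y>\bar\lambda$.*

*Proof.* The map $\vartheta\mapsto\sum_i\min\{\lambda_i,\vartheta\}$ is concave and vanishes at zero. So the water level at $y/2$ is at most $\vartheta/2$, and $\vartheta/\lambda_1\le y/\bar\lambda$. This gives (i) and (ii). Part (iii) follows from $\log x\ge1-1/x$. Part (iv) follows from $i\min\{\lambda_i,\vartheta\}\le y$. ∎

**Lemma 5.** *For each $y>0$ there is a countable code on $\mathbb R^p$ with the following properties. Its lengths satisfy $\sum e^{-\ell}\le1$. Its reconstruction $[x]_y$ satisfies $|x-[x]_y|^2\le y$. The codeword of $x$ has length $\ell_y(x)\le C+C\Lambda_y(x)$, where*

$$\Lambda_y(x)=\#\Big\{i:\sum_{j\ge i}x_j^2>y/2\Big\}+\sum_i\log_+(ix_i^2/y).$$

*If $\mathbb Ew_i^2\le2\lambda_i$ for a nonincreasing spectrum $\lambda$, then for $0<Y\le\infty$,*

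$$\mathbb E\int_0^Y\Lambda_y(w)\,dy\le C\int_0^Y\mathsf R_\lambda(y)\,dy.$$

*Proof.* Let $q$ be the first term of $\Lambda_y(x)$. Round the first $q$ coordinates toward zero to multiples $n_i\sqrt{y/(2q)}$, and set the others to zero. Each operation contributes squared error at most $y/2$. Assign the codeword $(q,n_1,\dots,n_q)$ the length

$$(q+1)\log2+\sum_{i\le q}\log\big(3(1+|n_i|)^2\big).$$

These lengths satisfy $\sum e^{-\ell}\le1$. The length bound follows from $(1+|n_i|)^2\le6(q/i)\max\{1,ix_i^2/y\}$ and $\sum_{i\le q}\log(q/i)\le q$.

The integral $\int_0^Y\Lambda_y(x)\,dy$ is concave and nondecreasing in $(x_i^2)$. By Jensen's inequality, it suffices to take $x_i^2=2\lambda_i$. There, Lemma 4(i) and (iv) give $\Lambda_y\le5\mathsf R_\lambda(y/8)$. ∎

## Appendix B: Signals Confused by One Configuration

**Lemma 6.** *Let $\lambda\ne0$ be nonincreasing, with its first $m\ge0$ entries equal. Let $(S,U,w)$ and $(S',U,w')$ be triples, each with its own side vector and with dependence at most $m/2$. Assume that $\mathbb Ew_i^2,\mathbb Ew_i'^2\le2\lambda_i$, and that $S+Uw=S'+Uw'$ on an event $\mathcal A$.*

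*Let $\varphi$ be 1-Lipschitz. Take either $Y=\infty$ and $\psi=\varphi$, or $0<Y<\infty$ and $\psi(s)=\varphi(s)-\mathbb E\varphi(s+\Xi)$, where $\Xi$ is rotation invariant with $\mathbb E|\Xi|^2\le Y$. Then*

$$\big|\mathbb E[(\psi(S)-\psi(S'))1_{\mathcal A}]\big|^2\le\frac Ck\int_0^Y\mathsf R_\lambda(y)\,dy.$$

*Proof.* **Step 1: Fix the scale of the displacement.** Put $x_*=\min\{Y,\bar\lambda\}$. For $l\in\mathbb Z$, define

$$x_l=4^lx_*,\qquad\mathcal A_l=\mathcal A\cap\{x_l\le|w-w'|^2<4x_l\},\qquad p_l=\mathbb P(\mathcal A_l).$$

On the rest of $\mathcal A$ we have $S=S'$. Let $\iota,\iota'$ be the log-likelihood ratios whose means are the two dependences. Their positive parts have means at most $m/2+1$.

Fix $l$ with $p_l>0$ and condition on $\mathcal A_l$. Write $\mathbb E_l$ for the conditional expectation and $\mu,\nu$ for the conditional laws of $S,S'$. Set

$$H(y)=1+\log\frac1{p_l}+\log_+\frac{x_l}y+\mathbb E_l\big[\iota_++\iota'_++\ell_y(w)+\ell_y(w')\big],$$

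$$\tau_0=\frac{\min\{Y,x_l\}}{32k},\qquad V_l=\frac1k\int_0^{k\tau_0}H(y)\,dy\ge\tau_0.$$

For $y\le x_l/4$, put $v=w-[w']_y$ and $v'=w'-[w']_y$. Then

$$S+Uv=S'+Uv',\qquad x_l/4\le|v|^2\le9x_l,\qquad|v'|^2\le y. \tag{7}$$

Both conditioned triples $(S,U,v)$ and $(S',U,v')$ have dependence at most $H(y)$. To see this, adjoin the codeword of $w'$ to the original triple $(S,U,w)$. Take the original reference measure times the weights $e^{-\ell}$. Relative to it, the conditioned law has density at most $e^{\iota+\ell}/p_l$. Data processing and the minimality of the marginals give the claim. The primed triple is treated identically.

**Step 2: Bound the Fisher information.** Let $\tau\le\tau_0$, $\eta=1/32$ and $y=\eta k\tau$. Apply Lemma 3(b) to the left side of (7), and Lemma 3(a) with $t_1=\eta\tau$ to the right side. We obtain a law $\tilde\pi$ with

$$h(\tilde\pi)\ge h_\mu(4\tau)-CH(y),\qquad W_2^2(\tilde\pi,\nu P_\tau)\le C\tau H(y)+4\eta^2\tau^2J_\nu(\tau/2).$$

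By (F3),

$$h_\nu(2\tau)\ge h_\mu(4\tau)-CH(y)-4\eta^2\tau J_\nu(\tau/2).$$

Quantizing $w$ instead of $w'$ gives the same inequality with $\mu$ and $\nu$ exchanged. Add the two and put $J=J_\mu+J_\nu$. By (F1),

$$\tau J(4\tau)\le CH(\eta k\tau)+4\eta^2\tau J(\tau/2).$$

Let $\Phi=\int_0^{4\tau_0}tJ(t)\,dt$, which is finite by (F1). Integrating over $\tau\le\tau_0$ gives $\Phi/16\le CV_l+\Phi/64$. Hence $\Phi\le CV_l$. By Lemma 2 and the monotonicity of $J$,

$$W_2^2(\mu,\mu P_{\tau_0})+W_2^2(\nu,\nu P_{\tau_0})+\tau_0^2J(\tau_0/2)\le CV_l. \tag{8}$$

**Step 3: Show that $|\int\psi\,d(\mu-\nu)|\le C\sqrt{V_l}$.** Suppose first that $x_l\le Y$. Choose $y\le k\tau_0$ with $H(y)\le V_l/\tau_0$. Apply Lemma 3(a) to both sides of (7), with $\tau=\tau_0$ and $t_1=288\tau_0$. Together with (8), this gives $W_2(\mu,\nu)\le C\sqrt{V_l}$. The claim follows because $\psi$ is 2-Lipschitz.

Suppose instead that $x_l>Y$. Let $Q$ denote convolution with the law of $\Xi$. Then

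$$\Big|\int\psi\,d\mu\Big|\le W_1(\mu,\mu Q)\le2W_1(\mu,\mu P_{\tau_0})+W_1(\mu P_{\tau_0},\mu QP_{\tau_0}).$$

Conditionally on $|\Xi|^2=kt_1$, Lemma 3(a) with $H=0$ bounds the last distance by $C\sqrt{t_1}+Ct_1\sqrt{J(\tau_0/2)}$. Since $\mathbb Et_1\le32\tau_0$, averaging and (8) give $C\sqrt{V_l}$. The same holds for $\nu$.

**Step 4: Sum over scales.** Define

$$g(x)=\int_0^Y\log_+(x/y)\,dy=\min\{x,Y\}\big(1+\log_+(x/Y)\big).$$

This function is increasing and concave, with $g(0)=0$. Put $\mathcal I=\int_0^Y\mathsf R_\lambda$. Lemma 4(ii) gives $(m+1)g(\bar\lambda)\le4\mathcal I$. Since $\mathbb E|w-w'|^2\le4\bar\lambda$, Jensen's inequality gives $\sum_lp_lg(x_l)\le4g(\bar\lambda)$. Moreover,

$$kV_l\le g(x_l)\big(C+\mathbb E_l[\iota_++\iota'_+]\big)+C\,\mathbb E_l\!\int_0^Y\!\big(\Lambda_y(w)+\Lambda_y(w')\big)dy+\min\{Y,x_l\}\log\frac1{p_l}.$$

By Cauchy–Schwarz and Lemma 5, the first two terms contribute at most $C\sqrt{\mathcal I}$ to $\sum_lp_l\sqrt{kV_l}$.

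For the third term, the indices $l\le0$ contribute at most $\sum_{l\le0}\sqrt{x_l}=2\sqrt{x_*}$. For $l>0$, the inequality $p\log(1/p)\le pl+e^{-l}$ and Jensen's inequality give

$$\sum_{l>0}p_l\log(1/p_l)\le1+\log(1+4\bar\lambda/x_*).$$

Also $\sum_lp_l\min\{Y,x_l\}\le4x_*$. By Cauchy–Schwarz, the third term contributes at most $C\sqrt{g(\bar\lambda)}$ in total. Thus $\sum_lp_l\sqrt{V_l}\le C\sqrt{\mathcal I/k}$, and Step 3 completes the proof. ∎

## Appendix C: Proof of Theorem 1

Let $\varphi$ be 1-Lipschitz on $\mathbb B$. Extend it by composing with the projection onto $\mathbb B$, so that its oscillation is at most $2r$.

Write the runs defining $B$ as $\{j_{i-1}+1,\dots,j_i\}$, with $j_0=0$, and let $a_i$ be optimal on run $i$. Let $a_0$ have spectrum sum $y_0$. Put

$$G_i=\frac1k\sum_{j_{i-1}<j\le j_i}y_j\mathsf R^*(y_j).$$

By (3), $\sum_iG_i\le2\Gamma^2$. We also have

$$y_{\bar j}\le C\Gamma^2. \tag{9}$$

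Indeed, if $\mathsf R^*(y_{\bar j+1})>k$, then $\Gamma^2\ge y_{\bar j+1}$. Otherwise $y_{\bar j+1}<y_0/k$, while Lemma 4(ii) gives $k\Gamma^2\ge cy_0$.

**Step 1: Coupling.** Fix $a=a_i$ with spectrum $\lambda$, and let $m=\#\{j:\sigma_{a,j}^2>r^2/k\}$. Couple the experiments for $S\sim\mu$ and $S'\sim\nu$ with a common $U$, so that their measurements agree on an event $\mathcal A$ of probability $1-\mathrm{TV}_a(\mu,\nu)$. Define

$$w_j=\zeta_j-u_j^\top S\quad(j\le m),\qquad w_j=\sigma_{a,j}z_j\quad(j>m),$$

where the $\zeta_j\sim\mathcal N(0,r^2/k)$ are independent of everything else. Define $w'$ likewise, with the same $\zeta_j$. Then $S+Uw=S'+Uw'$ on $\mathcal A$, and $\mathbb Ew_j^2,\mathbb Ew_j'^2\le2\lambda_j$.

**Step 2: Splitting the noise.** For $i\ge1$, let $p$ be the integer of Lemma 4 at distortion $2y_{j_i}$. For $i=0$, let $p=m$. In both cases $p\ge m$. The vector $\Xi_i=\sum_{j>p}w_ju_j$ is rotation invariant and independent of $S$, with $\mathbb E|\Xi_i|^2\le2y_{j_i}$. Let $Q_i$ denote convolution with its law.

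Consider the triple

$$\big(S+\Xi_i,\ [u_1,\dots,u_p],\ (w_1,\dots,w_p)\big).$$

If $p=k$, take $\mathbf n=0$. Otherwise take $\mathbf n=\Xi_i/|\Xi_i|$, or $\mathbf n=u_k$ when $\Xi_i=0$. Given $(S,w_{>p},\mathbf n)$, the frame has law $\mathrm{Haar}_{\mathbf n}$. Given $(S,w_{>p},U)$, the vector $w_{\le p}$ has a fixed law apart from the shifts $u_j^\top S$ in its first $m$ coordinates. The dependence is therefore at most

$$\frac k{2r^2}\sum_{j\le m}\mathbb E(u_j^\top S)^2\le\frac m2.$$

The same holds for the primed triple. So Lemma 6 applies with the spectrum $\lambda'=(\lambda_1,\dots,\lambda_p)$. If $p=0$, the two shifted signals simply agree on $\mathcal A$.

**Step 3: The rate integrals.** Let $i\ge1$. We always have $\mathsf R_{\lambda'}\le\mathsf R_{a_i}$. For $y\le2y_{j_i}$, scaling the water level gives

$$\mathsf R_{\lambda'}(y)\le\mathsf R_{a_i}(2y_{j_i})+\tfrac p2\log(2y_{j_i}/y).$$

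Lemma 4(i) gives $p\le3\mathsf R^*(y_{j_i})$. On $[2y_j,4y_j]$ with $j$ in run $i$, we have $\mathsf R_{\lambda'}\le\mathsf R^*(y_j)$. Hence

$$\int_0^{2y_{j_{i-1}}}\mathsf R_{\lambda'}(y)\,dy\le7kG_i.$$

For $i=0$, we have $\int_0^\infty\mathsf R_{\lambda'}=m^2r^2/(2k)$. Every spectrum in the menu has sum at least $mr^2/k$ and entries at most $r^2/k$. By Lemma 4(iii), $\mathsf R^*(mr^2/(2k))\ge m/4$. So this integral is at most $4k\Gamma^2$. Put $G_0=\Gamma^2$.

**Step 4: Joining the modalities.** Convolutions commute, so

$$\varphi=Q_0\varphi+\sum_{i=1}^B\big[Q_i(I-Q_{i-1})\varphi-Q_{i-1}(I-Q_i)\varphi\big]+(I-Q_B)\varphi.$$

Integrate against $\mu-\nu$. The last term is uniformly bounded by $\sqrt{2y_{\bar j}}\le C\Gamma$, by (9).

Every other term has the form $Q_i\psi$, and each $i$ occurs at most twice. Its integral is $\mathbb E[\psi(S+\Xi_i)-\psi(S'+\Xi_i')]$ under the coupling for $a_i$. For $i\ge1$, the function $\psi$ satisfies the hypothesis of Lemma 6 with $Y=2y_{j_{i-1}}$. For $i=0$, Step 3 covers every $Y$.

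The event $\mathcal A$ thus contributes at most $C\sqrt{G_i}$. Its complement contributes at most $4r\,\mathrm{TV}_{a_i}(\mu,\nu)$. Since $\sum_{i=0}^B\sqrt{G_i}\le C\sqrt B\,\Gamma$, taking the supremum over $\varphi$ proves (4). ∎

## Appendix D: Proof of Theorem 3

We may assume $C_0\log M<k$, since otherwise the bound is zero. Taking $C_0$ large then makes $k$ large and $M\le e^{k/100}$.

**Step 1: Lattice blocks.** There is a universal $c_1\le1$ such that, for all $j\ge1$ and $\delta>0$, some lattice $\mathcal L\subset\mathbb R^j$ has the following two properties.

- Every nonzero frequency $\xi\in2\pi\mathcal L^*$ satisfies $|\xi|\ge c_1j/\delta$.
- At least half of $\mathbb R^j/\mathcal L$ lies at distance at least $\delta$ from $\mathcal L$.

Indeed, the Minkowski–Hlawka theorem [22] gives a dual lattice of covolume one and minimum distance at least $c\sqrt j$. A ball of radius $c'\sqrt j$ has volume at most $1/2$. Rescaling gives both properties.

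Consider the density of $\mathcal N(0,\delta^2I/(100j))$ modulo $\mathcal L$, relative to the uniform probability measure. Its Fourier coefficients are $e^{-\delta^2|\xi|^2/(200j)}$. By packing, at most $(2u+3)^j$ frequencies have norm below $(u+1)c_1j/\delta$. The coefficients therefore sum to at most

$$\sum_{u\ge0}(2u+3)^je^{-c_1^2ju^2/200}\le e^{C_1j}.$$

**Step 2: Two distributions.** Fix a device. Let $\gamma=\mathcal N(0,vI_k)$ with $v=c_3r^2/k$. Choose the universal constant $c_3\le1$ so that $\gamma(|s|>r/40)\le e^{-k}$. Put

$$C_2=40(C_1+1),\qquad c_2=\frac{c_1^2c_3}{12C_2}.$$

Let $j$ range over the powers of two in $[\log M,k/C_2]$. On mutually orthogonal blocks of dimension $j$, place lattices $\mathcal L_j$ from Step 1 with

$$\delta_j^2=c_2\,j\,\mathsf D^*(C_2j)/k.$$

Put $\delta^2=\sum_j\delta_j^2$. Since $\mathsf D^*$ is decreasing and at most $r^2$,

$$c\,\Gamma(C_0\log M)\le\delta\le r/40.$$

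Let $g$ be the product of the block densities. Its Fourier coefficients $\hat g(\xi)$ are positive and sum to at most $e^{k/20}$.

Every nonzero frequency of block $j$ has $v|\xi|^2\ge12C_2j$. By the packing bound, $\sum_{\xi\ne0}e^{-v|\xi|^2/2}\le e^{-C_2j}$ on that block. So under $\gamma$, the joint density of the blocks modulo their lattices lies in $[0.9,1.1]$. In particular, $Z=\int g\,d\gamma\in[0.9,1.1]$.

Define $\gamma'=g\gamma/Z$ and

$$\varphi_0(s)=\Big(\sum_j\min\{\mathrm{dist}(s_j,\mathcal L_j),\delta_j\}^2\Big)^{1/2},$$

where $s_j$ is the component of $s$ in block $j$. This function is 1-Lipschitz with values in $[0,\delta]$. Convexity of the norm gives $\int\varphi_0\,d\gamma\ge0.45\delta$, while second moments give $\int\varphi_0\,d\gamma'\le0.12\delta$.

Conditioning on $|s|\le r/40$ changes each law by at most $e^{-k/2}$ in total variation. The conditioned means therefore differ by at least $\delta/4$.

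**Step 3: A random orientation hides the difference.** Under $\gamma$, the posterior of $s$ given the measurement (2) is Gaussian. Its covariance $A\preceq vI$ has eigenvalues

$$(1/v+1/\sigma_{a,i}^2)^{-1}\ge c_3\lambda_{a,i}/2.$$

Expanding $g$ in its Fourier series gives

$$\big|\mathbb E_\gamma[g(s)\mid x]-1\big|\le\varepsilon(A):=\sum_{\xi\ne0}\hat g(\xi)e^{-\xi^\top A\xi/2}.$$

Also $|Z-1|\le\varepsilon(vI)\le\varepsilon(A)$. The likelihood ratio of the two measurement laws is $\mathbb E_\gamma[g\mid x]/Z$, so their total variation distance is at most $2\varepsilon(A)$.

Let $j$ be the largest block in which $\xi$ is nonzero. Put $\rho=C_2j$ and $\vartheta=\mathsf D^*(\rho)/(3\rho)$. For Haar $O$, write $O\xi=|\xi|z/|z|$ with $z$ standard Gaussian. The event $|z|^2\le2k$ has probability at least $1/2$ and is independent of $z/|z|$. Hence

$$\mathbb Ee^{-(O\xi)^\top A(O\xi)/2}\le2\,\mathbb Ee^{-|\xi|^2z^\top Az/(4k)}\le2\prod_i(1+\lambda_{a,i}/\vartheta)^{-1/2}\le2e^{-\rho}.$$

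The last inequality is immediate if $\vartheta$ is at most the water level of $a$ at rate $\rho$. Otherwise it follows from

$$\tfrac12\sum_i\log(1+\lambda_{a,i}/\vartheta)\ge\frac{\log2}{2\vartheta}\sum_i\min\{\lambda_{a,i},\vartheta\}\ge\frac{\log2}{2\vartheta}\mathsf D_a(\rho)\ge\rho.$$

The coefficients whose largest nonzero block is $j$ sum to at most $e^{2C_1j}$. For every configuration and orientation, we conclude that

$$\mathbb E\,\varepsilon(O^\top AO)\le\sum_j2e^{(2C_1-C_2)j}\le\frac1{100M}.$$

**Step 4: All orientations at once.** Draw $Q=2^k$ independent Haar matrices $O_1,\dots,O_Q$. For fixed $\xi$, consider the sets $\{O:(O\xi)^\top A(O\xi)\le y\}$, indexed by $(A,y)$. They are preimages of half-spaces in $\mathbb R^{k\times k}$, so their VC dimension is at most $k^2+1$.

A class of VC dimension $V$ has expected uniform empirical deviation at most $C\sqrt{V/Q}$ [23, Thm. 8.3.23]. Writing $e^{-x}=\int_0^\infty1\{x\le y\}e^{-y}dy$ and summing over $\xi$ gives

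$$\mathbb E\sup_{A\succeq0}\Big|\frac1Q\sum_q\varepsilon(O_q^\top AO_q)-\mathbb E\,\varepsilon(O^\top AO)\Big|\le Cke^{k/20}2^{-k/2}\le\frac1{100M}.$$

Fix matrices for which the supremum is at most $1/(100M)$.

The ball of radius $r/2$ contains at least $4^k$ points at mutual distance at least $r/8$. Since $N\le2^k$, each device can be given its own $Q$ centers $p_q$. Let $\mu_n^+$ be the uniform mixture of the images of the conditioned $\gamma$ under $s\mapsto p_q+O_qs$. Define $\mu_n^-$ likewise from $\gamma'$.

Sensing copy $q$ is equivalent to sensing the original with posterior covariance $O_q^\top AO_q$. By convexity of total variation, the two measurement laws differ by at most $4/(100M)+2e^{-k/2}$, for every device, configuration and orientation. Coupling the samples one at a time shows that the two transcripts of any adaptive procedure differ by at most $1/2$ in total variation.

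**Step 5: The loss.** On the ball of radius $r/40$ about each center, set $\varphi(p_q+O_qs)=\varphi_0(s)$, using the function $\varphi_0$ of that device. These balls are at distance at least $3r/40$ from one another, and $0\le\varphi\le r/40$. So $\varphi$ is 1-Lipschitz on their union, and it extends to a 1-Lipschitz function with values in $[0,r]$.

The two values of $\sum_n\alpha_n\int\varphi\,d\mu_n^\pm$ can be written as $\bar\varphi\pm\Delta$, where

$$c\sum_n\alpha_n\Gamma_n(C_0\log M)\le\Delta\le r.$$

With $\omega=L/(2Kr)$, take

$$f(\theta,s)=\frac K\omega\big[r\cos\omega\theta+(\varphi(s)-\bar\varphi)\sin\omega\theta\big].$$

This loss satisfies A1–A3. For every $\theta$,

$$F_+'(\theta)^2+F_-'(\theta)^2=2K^2\big(r^2\sin^2\omega\theta+\Delta^2\cos^2\omega\theta\big)\ge2K^2\Delta^2.$$

The two laws of $\hat\theta$ share mass at least $1/2$. One of the two risks is therefore at least $K^2\Delta^2/2$. ∎

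**Fixed orientation.** Consider one device with one configuration and a prescribed $U$. Place block $j$ on $u_{j+1},\dots,u_{2j}$ and take $\delta_j^2=c_2j\lambda_{2j}$, omitting blocks with $\lambda_{2j}=0$. The estimates on $\gamma$ and $\gamma'$ in Step 2 are unchanged. Every frequency that is nonzero in block $j$ now satisfies $\xi^\top A\xi/2\ge C_2j$, so no rotated copies are needed. Monotonicity of $\lambda$ gives $\delta^2\ge c\sum_{i>C_0\log M}\lambda_i$. Step 5 then proves the bound stated in Section IV-A.
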